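# Small Alphabets and Rare Rows in k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-Anonymity one has to suppress at most $s$ entries of an $n\times m$ matrix over an alphabet $\Sigma$ so that every row occurs at least $k$ times. We settle the open case of the combined parameter $(|\Sigma|,s)$. The problem is W[1]-hard for $s$ already on binary matrices. It can nevertheless be solved in $|\Sigma|^{O(s)}(nm)^{O(s^{1/3})}$ time, and under ETH the cube root is optimal up to a logarithmic factor. If the optimum is at most $s$, a $(1+\varepsilon)$-approximation can be found in $|\Sigma|^{O(s)}(nm)^{O(1/\varepsilon)}$ time, and under Gap-ETH the exponent cannot be $o(1/\varepsilon)$. We also introduce the homogeneity parameter $t_{\rm rare}$, the number of different rows occurring fewer than $k$ times. Over every alphabet, a $(2+\varepsilon)$-approximation can be found in $2^{O(t_{\rm rare})}(nm)^{O(1/\varepsilon)}$ time. Under Gap-ETH, the factor 2 is optimal for unbounded alphabets, even if $t_{\rm rare}=1$ and $s$ is a parameter.

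## 1 Introduction

Consider a table of personal records in which almost every record already occurs $k$ times. Only a few individuals keep it from being k-anonymous in the sense of Sweeney [17], and a few suppressions may suffice to hide them. This paper studies how hard it is to find these suppressions.

In general, k-Anonymity is NP-hard [14]. It has a polynomial-time $O(k)$-approximation [1] and an $O(\log k)$-approximation running in $n^{O(k)}$ time [16]. Evans et al. [6] began its parameterized analysis. Bonizzoni et al. [3] proved W[1]-hardness for the number $s$ of suppressions, using a new symbol for every edge of a graph. Bredereck et al. [4] then proposed measuring the homogeneity of the data. They obtained fixed-parameter tractability for the number $t_{\rm in}$ of different input rows, and NP-hardness when the number $t_{\rm out}$ of different output rows is two.

Both [3] and [4] leave open whether a small alphabet makes the parameter $s$ tractable. For the closely related size-constrained clustering problem with Hamming median costs it does, as Fomin et al. [7] showed. For k-Anonymity it does not, but a small alphabet does improve the achievable approximation factor. Table 1 gives an overview.

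**Table 1.** New results are in bold. Approximation factors refer to fixed-parameter time for every fixed $\varepsilon>0$. The negative approximation results assume Gap-ETH.

| Task and parameter | Constant alphabet size $\ge2$ | Unbounded alphabet |
|---|---|---|
| exact, $s$ or $(s,k)$ | **W[1]-hard** | W[1]-hard [3] |
| exact, $s$, with $t_{\rm rare}$ constant | **FPT** | W[1]-hard [3] |
| approximate, $s$ | **1 + ε** | **2 + ε, not 2 − ε** |
| approximate, $t_{\rm rare}$ | **2 + ε** | **2 + ε, not 2 − ε** |

**Our contributions.** For the parameter $(|\Sigma|,s)$ we give an exact algorithm with exponent $O(\min\{t_{\rm rare},s^{1/3}\})$ and an approximation scheme with exponent $O(1/\varepsilon)$ (Theorems 1 and 2). Both rest on one structural fact: either nine rows suffice to recover a cluster by bounded branching, or the cluster can be made cheaper by evicting rows and using untouched ones. A single reduction to binary matrices proves W[1]-hardness and gives matching or nearly matching conditional lower bounds for all three exponents (Theorem 3).

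We then turn to $t_{\rm rare}$ alone. Like $t_{\rm in}$, it can be read off the input. It is at most $t_{\rm in}$ and at most the optimum. Assuming Gap-ETH, its approximation threshold over unbounded alphabets is exactly 2 (Theorems 4 and 5). Finally, we show that the XP algorithm for $(t_{\rm out},k)$ conjectured in [4] does not exist unless P = NP (Proposition 1).

**Preliminaries and basic observations.** A *type* is a string occurring as a row of the input, and $n_x$ is the number of rows of type $x$. The type is *rare* if $n_x<k$ and *frequent* otherwise.

A *clustering* is a partition of the rows into *clusters* of size at least $k$. Let $\omega(C)$ be the number of columns in which the rows of a cluster $C$ disagree. The *pattern* of $C$ is any of its rows with these columns replaced by stars. The cost of $C$ is $|C|\,\omega(C)$, and opt is the minimum total cost of a clustering. The problem can thus be stated as follows.

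> **k-Anonymity**
> *Input:* An $n\times m$ matrix over $\Sigma$ and integers $k,s$.
> *Question:* Is ${\rm opt}\le s$?

A cluster is *pure* if it has one type and *mixed* otherwise. A type is *touched* if it occurs in a mixed cluster. Rare types are always touched. A clustering of cost at most $s$ touches at most $s$ types and has at most $s/2$ mixed clusters. To exclude trivial cases, our algorithms assume $n\ge k$, $t_{\rm rare}\ge1$, and, where $s$ is given, $k,t_{\rm rare}\le s$.

ETH [9] states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in $O(2^{\delta N})$ time. Gap-ETH, in the randomized form used in [5], states that for some $\delta,\gamma>0$ this time does not even suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses. One may assume that every variable occurs in at most a constant number $\Delta$ of clauses [15]. Throughout, $f$ denotes an arbitrary computable function.

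The *incidence graph* of a clustering joins each type to the clusters in which it occurs. The clustering is *acyclic* if this graph is a forest. The next lemma adapts [7, Lemma 3].

**Lemma 1.** *Some optimal clustering is acyclic and has only clusters of size less than $2k$.*

*Proof.* Among optimal clusterings, maximize the number of clusters and then minimize the number of edges. Splitting a cluster does not raise the cost, so all sizes are below $2k$.

Suppose that $x_1,C_1,\dots,x_l,C_l$ is a cycle, with indices modulo $l$. Let $a$ be the minimum over $i$ of the number of rows of type $x_i$ in $C_{i-1}$. For every $i$, move $a$ such rows to $C_i$. Sizes are preserved, no cluster gains a type, and an edge disappears. This is a contradiction. ∎

To analyze the algorithms, we fix such a clustering $\mathcal C$ and root each of its trees at a type. Every cluster then has a *parent* type, and its other types are its *children*.

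For a non-root type $x$, let $a_x$ be the number of its rows in its parent cluster. Let $\pi(x)$ be the least $\omega(C)$ over its child clusters, or $\infty$ if it has none. To *release* $x$ means to move these $a_x$ rows to a child cluster attaining $\pi(x)$. The pattern of that cluster is unchanged, and its cost grows by $a_x\pi(x)$.

Given $0<\varepsilon\le1$, call a frequent non-root type $x$ *light* if $a_x\le\varepsilon k/2$. A light type has at least $k/2$ rows in child clusters, so its rows carry at least $k\pi(x)/2$ stars. Hence
$$\sum_{x\text{ light}}a_x\pi(x)\le\varepsilon\cdot{\rm opt}.\tag{1}$$
Moreover, every cluster has fewer than $4/\varepsilon$ frequent children that are not light.

## 2 Parameter $(|\Sigma|,s)$: Algorithms

Our algorithms have two phases. Phase 1 lists candidate patterns, and Phase 2 assembles a clustering from the list. We begin with Phase 2, which follows the approach of [7] in combining color-coding with dynamic programming on a forest.

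**Lemma 2.** *Given an integer $\tau$ and a nonempty family $\mathcal F$ of patterns, one can compute in $2^{O(\tau)}|\mathcal F|(nm)^{O(1)}$ time a clustering that is at least as cheap as every acyclic clustering that touches at most $\tau$ types and whose mixed clusters have patterns in $\mathcal F$.*

*Proof.* We may assume $t_{\rm rare}\le\tau$. Give each rare type its own color. Color the frequent types with $\tau$ further colors, running through a perfect hash family of size $2^{O(\tau)}\log n$ [2]. For any set of at most $\tau$ types, one of these colorings $\chi$ is injective on the set.

Call a number $a$ *admissible* for $x$ if $n_x-a=0$ or $n_x-a\ge k$. A type *matches* a pattern $P$ if they agree outside the $\omega(P)$ stars of $P$. For color sets $X$ we compute three tables of minimum costs:

- $T[x,X,a]$ refers to a tree rooted at type $x$ that uses $a$ rows of $x$.
- $Q[P,X,c]$ refers to the subtrees below an unfinished cluster with pattern $P\in\mathcal F$ that has received $c$ rows from its children.
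- $G[X]$ refers to a finished forest.

Start with $T[x,\{\chi(x)\},0]=Q[P,\emptyset,0]=G[\emptyset]=0$ and all other entries infinite. For disjoint $X,X'$ and counters at most $n$, lower the entries by the following rules.

1. If $x$ matches $P$, $a',c\ge1$, and $a'+c\ge k$, then
$$T[x,X\cup X',a+a']\le T[x,X,a]+Q[P,X',c]+(a'+c)\,\omega(P).$$
2. If $y$ matches $P$, $a'\ge1$, and $a+a'$ is admissible for $y$, then
$$Q[P,X\cup X',c+a']\le Q[P,X,c]+T[y,X',a].$$
3. If $a$ is admissible for $x$, then $G[X\cup X']\le G[X]+T[x,X',a]$.

Process color sets by increasing size, with $T$ first for each size. Take the best $G[X]$ over all colorings and all $X$ containing the colors of the rare types. If none is finite, return a single cluster.

In the derivation of a finite value $G[X]$, each color is introduced once. So each type in the derivation gives an admissible total number of rows, and all other types are frequent. The unused rows can therefore form pure clusters, which yields a clustering of cost at most $G[X]$.

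Conversely, take a clustering as in the statement and a coloring that is injective on its touched types. Applying the rules bottom-up to the forest of touched types and mixed clusters derives its cost. ∎

**The structure of a cluster.** For the rest of this section assume ${\rm opt}\le s$. Relative to a base type $b$, let $D(x)$ be the set of columns in which $x$ differs from $b$, and let $D(S)=\bigcup_{x\in S}D(x)$. For a set $Y$ of columns, sort all types $x$ by increasing $|D(x)\setminus Y|$, breaking ties in a fixed order. Let $N_b(Y)$ consist of the first $2s+|\Sigma|^{|Y|}$ types, or of all types if there are fewer.

Consider a mixed cluster $C\in\mathcal C$ and take its parent as $b$. Let $U$ be its set of starred columns, which is the union of the sets $D(x)$ over its types. Call $Y\subsetneq U$ *crowded* if more than $2s+|\Sigma|^{|Y|}$ types $x$ of the input satisfy
$$|D(x)\setminus Y|\le g/10,\qquad\text{where } g=|U\setminus Y|.\tag{2}$$

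If $Y$ is crowded, then outside any set of at most $2s$ types there are two distinct types $x',x''$ that satisfy (2) and agree on $Y$. This pigeonhole step is where the alphabet size matters. We choose $x',x''$ untouched, and *shrink $C$ to $Y$* as follows.

1. *Evict* from $C$ the rows of all children $x$ with $D(x)\not\subseteq Y$. The remainder $C_0$ still contains the parent type.
2. If $|C_0|<k$, fill $C_0$ up to size $k$ from a pure cluster of $x'$, and merge the rest of that pure cluster with a pure cluster of $x''$.

Let $C'$ be the cluster that arises from $C_0$. The evicted rows still have to be placed.

**Lemma 3.** *Shrinking gives $\omega(C')\le\omega(C)$. Not counting the placement of the evicted rows, it lowers the total cost by at least $kg/10$.*

*Proof.* The rows of $C'$ agree with $b$ outside $Y\cup D(x')$, so $\omega(C')\le|U|-9g/10$. Since $k\le|C'|\le|C|$, this saves at least $9kg/10$. The merged cluster has fewer than $4k$ rows and at most $2g/10$ starred columns, so it costs at most $8kg/10$. ∎

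Say that a type $x$ of $C$ *follows from* a set $S$ of types of $C$ if $D(x)\subseteq D(S)$, or if $x\in N_b(Y)$ for some $Y\subseteq D(S)$. This relation is monotone in $S$. The set $S$ *generates* $C$ if repeatedly adding types that follow yields all types of $C$.

**Lemma 4.** *For every set $A$ of types of $C$ there is a set $S$ of at most nine types of $C$ such that*

*(a) $A\cup S$ generates $C$, or*

*(b) some crowded set $Y$ satisfies $D(A)\subseteq Y\subseteq D(A\cup S)$.*

*Proof.* Let $S_0$ be inclusion-minimal such that $A\cup S_0$ generates $C$. If $|S_0|\le9$, then (a) holds. Otherwise pick distinct $x_1,\dots,x_{10}\in S_0$. Let $Y$ consist of $D(A)$ and all columns lying in at least two of the sets $D(x_i)$. For every $i$,
$$D(A)\subseteq Y\subseteq D(A\cup\{x_j:j\ne i\}).$$

The ten sets $D(x_i)\setminus Y$ are disjoint subsets of $U\setminus Y$, so some $x_i$ satisfies (2). If $Y=U$, then $D(x_i)\subseteq Y$. If $Y\ne U$ and $Y$ is not crowded, then $x_i\in N_b(Y)$. In both cases $x_i$ follows from $A\cup(S_0\setminus\{x_i\})$, contradicting minimality. So $Y$ is crowded, and (b) holds with $S=\{x_1,\dots,x_9\}$. ∎

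Phase 1 explores all branches of the following procedure. Let $\mathcal F_q$ be the set of its outputs.

> **Algorithm 1.** Candidate patterns for a given bound $q\ge1$.
> 1. Choose a base type $b$ and a set $S$ of types, at most $q$ of them frequent. Set $K:=D(S)$.
> 2. Choose $1\le w\le s$ and $0\le\ell\le w$ with $\ell w\le s$. From now on, abandon the branch whenever $|K|>w$.
> 3. Repeat $\ell$ times: choose $Y\subseteq K$ and $x\in N_b(Y)$, and set $K:=K\cup D(x)$.
> 4. Choose a subset of $K$ and output $b$ with stars in these columns.

**Lemma 5.** *The family $\mathcal F_q$ can be computed in $|\Sigma|^{O(s)}t_{\rm in}^{O(q)}(nm)^{O(1)}$ time. It contains the pattern of every mixed cluster of $\mathcal C$ that is generated by a set with at most $q$ frequent types.*

*Proof.* Step 1 has at most $2^s(t_{\rm in}+1)^{q+1}$ choices, and Steps 2 and 4 have $2^{O(s)}$. Since $\ell w\le s$ and $\ell\le\sqrt s$, the number of choices in Step 3 is at most
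$$\bigl(2^w\cdot2s\,|\Sigma|^w\bigr)^\ell\le(2|\Sigma|)^s(2s)^{\sqrt s}=|\Sigma|^{O(s)}.$$

For the second claim, take $w=|U|$ and follow the generating process, skipping the types that add no column. It has $\ell\le\min\{|U|,|C|\}$ steps, so $\ell w\le|C|\,|U|\le s$. It ends with $K=U$. ∎

**Theorem 1.** *k-Anonymity can be solved in $|\Sigma|^{O(s)}\,t_{\rm in}^{O(p)}(nm)^{O(1)}$ time, where*
$$p=\min\{t_{\rm rare},\,k,\,\sqrt{s/k}\}\le s^{1/3}.$$

*Proof.* By Lemma 5 and Lemma 2 with $\tau=s$, it suffices to generate each mixed cluster $C\in\mathcal C$ by a set with $O(p)$ frequent types. The bound $2k$ is immediate from $|C|<2k$.

*The bound $t_{\rm rare}+9$.* Let $A$ consist of the children of $C$ whose subtree contains a rare type. Then $|A|\le t_{\rm rare}$. Suppose that case (b) of Lemma 4 holds, and shrink $C$ to $Y$. No type of $A$ is evicted, so the subtrees of the evicted types contain only frequent types. Dissolve all clusters in these subtrees and put each of their types, with all its rows, into one pure cluster. This places the evicted rows for free, so Lemma 3 contradicts optimality. Hence (a) holds.

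*The bound $21\theta+9$, where $\theta=\sqrt{s/k}$.* If $|U|\le\theta$, one type per column of $U$ generates $C$. Otherwise let $A$ consist of the children $x$ that are rare or have $\pi(x)>\theta$. Every row of a frequent type in $A$ carries more than $\theta$ stars. So there are at most $s/(k\theta)=\theta$ such types, and in case (a) we are done.

In case (b), shrink $C$ to $Y$ and release the evicted types. The releases cost less than $2k\theta$. Optimality and Lemma 3 give $|U\setminus Y|<20\theta$. Adding one type per column of $U\setminus Y$ to $A\cup S$ now yields a generating set. ∎

**Theorem 2.** *If ${\rm opt}\le s$ and $0<\varepsilon\le1$, a clustering of cost at most $(1+\varepsilon)\,{\rm opt}$ can be computed in $|\Sigma|^{O(s)}\,t_{\rm in}^{O(1/\varepsilon)}(nm)^{O(1)}$ time.*

*Proof.* Apply Lemma 4 to every mixed cluster of $\mathcal C$, with $A$ the set of its non-light children. Shrink every cluster for which (a) fails. There are at most $s$ touched types and at most $s/2$ clusters to shrink, so all auxiliary types $x',x''$ can be chosen untouched and distinct.

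Afterwards release all evicted types, each of which is light. The destination of a type $x$ may have been shrunk. It nevertheless still contains its parent $x$, and its number of starred columns has not grown. By Lemma 3 and (1), the result costs at most $(1+\varepsilon)\,{\rm opt}$.

The new clustering touches at most $2s$ types. It is acyclic, because each shrinking only deletes edges, joins the separate trees of $x'$ and $x''$, and attaches them to $C'$ by one edge.

Its mixed clusters have patterns in $\mathcal F_q$ for $q=\lceil4/\varepsilon\rceil+10$. For unshrunk clusters this is Lemma 5. The stars of a shrunk cluster lie in $D(A\cup S\cup\{x'\})$, a set of size at most $2|U|\le s$, so Algorithm 1 finds its pattern with $w=s$ and $\ell=0$. A merged cluster is found in the same way from the base $x'$ and the set $\{x''\}$. Lemma 2 with $\tau=2s$ completes the proof. ∎

In the algorithm of Fomin et al. [7], Marx's enumeration of subhypergraphs [12] lists all candidate medians in fixed-parameter time. Lemma 4 takes over this role here, but it needs the additional set $A$. The next section shows that the resulting cost is essentially unavoidable.

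## 3 Parameter $(|\Sigma|,s)$: Lower Bounds

We reduce from the following problem.

> **Constraint Satisfaction (CSP)**
> *Input:* $h$ variables and $e$ constraints. Each constraint is a nonempty list of tuples of values for $r$ distinct variables, and each variable occurs in some constraint.
> *Question:* Can one tuple be chosen from each list so that no variable receives two different values?

Let conf be the minimum, over all choices of one tuple per list, of the number of variables receiving different values. Note that ${\rm conf}\le h\le er$.

The reduction of [3] uses its large alphabet to keep all types far apart. We use divisibility instead. The rare types will need $ek$ further rows in total, while no nonempty proper subset of them needs a multiple of $k$.

**Lemma 6.** *From a CSP instance one can construct in polynomial time a binary instance with $k=t_{\rm rare}=3e+1$ and $s\le138e^2rk$ such that ${\rm opt}\ge s+k\cdot{\rm conf}$, with equality if ${\rm conf}=0$.*

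*Proof.* For every tuple of every constraint $c$, create a *tuple type* of color $c$ with $k$ rows. Create $k=3e+1$ *guard* types with $2e+1$ rows each: three of each color, and one colorless guard called the *hub*. There are four kinds of columns, and all unspecified entries are 0.

- For each variable and value, a *value column* has a 1 in the tuple types making this assignment.
- For each color, a *color block* of $2r$ columns has 1s in all types of this color.
- For each tuple type, a *tuple block* of $3r$ columns has 1s in this type.
- For each guard, a *guard block* of $L=30er$ columns has 1s in this guard.

Set $s=k(kL+17er+h)$. Then $s\le138e^2rk$.

*Upper bound.* Take a consistent choice of tuples. Each chosen type gives $e$ rows to each of the three guards of its color and its last row to the hub. All other tuple types stay pure. Each of the $3e$ clusters of colored guards has $L+4r$ starred columns. The cluster of the hub has $L+5er+h$. All clusters have size $k$, so the cost is $s$.

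*Lower bound.* Take any clustering. We may assume that its cost is at most $k^2L+19erk$, since this is at least $s+k\cdot{\rm conf}$.

The block of a guard is starred in every cluster meeting this guard, so it costs at least $kL$. A guard meeting two clusters costs at least $kL$ more. Two guards lying wholly in one cluster cost at least $2(e+1)L\ge20erk$ more. Hence every guard lies in a single cluster, and no two guards share one. Call these $k$ clusters *guarded*.

A tuple type has exactly $k$ rows, so if it is touched, then all its rows are in mixed clusters. Every mixed cluster contains a tuple type. Consider the incidence graph of the mixed clusters and the touched tuple types, and let $z$ be its number of components.

Suppose that a component has $i$ tuple types, $j$ guarded clusters of total size $jk+\sigma$, and $l$ other clusters. Counting rows of tuple types gives
$$ik\ge je+\sigma+lk,$$
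with equality if $l=0$. If $l\ge1$ or $\sigma\ge1$, this implies
$$i+l-1+2\sigma\ge je/k+1.\tag{3}$$
If $l=\sigma=0$, then $ik=je$, and $\gcd(e,k)=1$ forces $j=k$. This happens in at most one component, where the left side of (3) equals $je/k-1$. Since the values $j$ sum to $k=3e+1$, summing over all components gives
$$\sum(i+j+l-1+2\sigma)\ge4e+z-1.\tag{4}$$

We now bound the cost of each kind of column.

*Guard and tuple blocks.* The guard blocks cost $k^2L+L\sum\sigma$, and $L\ge6rk$. A component has at least $i+j+l-1$ edges, each of which stars a tuple block in at least $k$ rows. By (4), these columns together cost at least
$$k^2L+3rk(4e+z-1).\tag{5}$$

*Value columns.* Let $V(C)$ be the set of value columns in which some row of $C$ has a 1. In a guarded cluster all of them are starred. In any other cluster all but at most $r$ are.

Order the clusters of a component so that each one after the first shares a tuple type with an earlier one. This shows that $|\bigcup V(C)|\le r+\sum(|V(C)|-r)$ within the component. So the component contributes at least $k(jr+|\bigcup V(C)|-r)$. Let $v$ be the number of value columns in which some touched tuple type has a 1. The value columns then cost at least
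$$k\bigl(3er-r(z-1)+v\bigr).\tag{6}$$

*Color blocks.* Let $\mu$ be the number of colors without a touched tuple type. The block of such a color is starred in the clusters of all three of its guards. If the block of a color is starred nowhere, then the component containing the cluster of one of its guards has only rows of this color. This is not the component of the hub's cluster, so there are at most $z-1$ such colors. The color blocks therefore cost at least
$$2rk\bigl(e+\mu-(z-1)\bigr).\tag{7}$$

Adding (5), (6) and (7), the total cost is at least $k(kL+17er+v+2r\mu)$.

Finally, let $\beta$ be the number of variables that receive at least two values from touched tuple types. At most $r\mu$ variables receive none, so $v\ge h-r\mu+\beta$. Choose a touched tuple for each constraint that has one, and an arbitrary tuple for the others. This shows
$${\rm conf}\le\beta+r\mu\le v+2r\mu-h.$$
The cost is therefore at least $s+k\cdot{\rm conf}$. ∎

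**Theorem 3.** *The following hold for k-Anonymity on binary matrices.*

1. *It is W[1]-hard for the parameter $(s,k)$.*
2. *Under ETH, it cannot be solved in $f(s)(nm)^{o(s^{1/3}/\log s)}$ time or in $f(s)(nm)^{o(t_{\rm rare})}$ time.*
3. *Under Gap-ETH, ${\rm opt}\le s$ cannot be distinguished from ${\rm opt}>(1+\varepsilon)s$ in $f(s,\varepsilon)(nm)^{o(1/\varepsilon)}$ time.*

*Proof.* For $r=2$, CSP contains Clique and is W[1]-hard for the parameter $e$. By a theorem of Marx [13] (see [10, Theorem 1.4]), it cannot be solved in $f(e)\,d^{\,o(e/\log e)}$ time under ETH, where $d$ is the domain size. Here Lemma 6 gives $s=\Theta(e^3)$. This proves Part 1 and the first half of Part 2.

For the rest we use the standard grouping of clauses (compare [5]). Fix a constant $e$ and take a 3-CNF formula with $N\ge e2^e$ clauses. Split the clauses into $e$ groups of size at most $2N/e$. Classify the variables by the set of groups in which they occur. Cut each of the at most $2^e$ classes into bundles of size $B=\lceil N/(e2^e)\rceil$, allowing one smaller bundle per class.

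The bundles are the CSP variables. Each group yields a constraint listing its at most $2^{6N/e}$ satisfying assignments. If a list is empty, we reject. A constraint involves at most $6N/(eB)+2^e\le7\cdot2^e$ bundles, and we pad it to arity $r=7\cdot2^e$ with new single-valued variables. Lemma 6 yields a matrix with $t_{\rm rare}=3e+1$, with $s$ bounded by a function of $e$, and with $nm=2^{O(N/e)}$ for large $N$. The formula is satisfiable exactly if ${\rm opt}\le s$.

Now suppose that every assignment violates at least $\gamma N$ clauses. Given one tuple per constraint, assign each bundle one of the values it receives. Every violated clause meets a bundle that receives two values. Hence $\gamma N\le{\rm conf}\cdot B\Delta$, and $B\le2N/(e2^e)$ gives ${\rm conf}\ge\gamma er/(14\Delta)$. Lemma 6 then implies ${\rm opt}>(1+\varepsilon)s$ for $\varepsilon=\gamma/(2000\Delta e)$.

An exponent $o(t_{\rm rare})$ or $o(1/\varepsilon)$ is thus $o(e)$. For any $\delta>0$, a large enough $e$ would give running time $O(2^{\delta N})$, contradicting ETH or Gap-ETH, respectively. ∎

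## 4 Parameter $t_{\rm rare}$

We now allow both the alphabet and the optimum to be arbitrarily large. An optimal clustering may then touch many types. At the price of a factor close to 2, however, $O(t_{\rm rare})$ touched types suffice, and Lemma 2 applies again.

**Theorem 4.** *Over any alphabet and for $0<\varepsilon\le1$, a clustering of cost at most $(2+\varepsilon)\,{\rm opt}$ can be computed in $2^{O(t_{\rm rare})}\,t_{\rm in}^{O(1/\varepsilon)}(nm)^{O(1)}$ time.*

*Proof.* Write $t=t_{\rm rare}$. For a set $Z$ of types, let $\mathcal K(Z)$ be the set of mixed clusters of $\mathcal C$ containing a type of $Z$. Start with the rare types as $Z$. While some type outside $Z$ occurs in two clusters of $\mathcal K(Z)$, add it to $Z$.

The forest induced by $Z\cup\mathcal K(Z)$ initially has at most $t$ components. By acyclicity, every addition lowers their number. So we end with $|Z|<2t$. Every type outside $Z$ is frequent and occurs in at most one cluster of $\mathcal K=\mathcal K(Z)$.

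Call $C\in\mathcal K$ *inner* if it contains at least two types of $Z$, and *outer* otherwise. By acyclicity, there are fewer than $|Z|$ inner clusters. For inner $C$, let $A(C)$ consist of its types in $Z$ other than its light children. A *helper* of $C$ is a type $x$ such that the types of $A(C)\cup\{x\}$ disagree in at most $\omega(C)$ columns. In particular, all types of $C$ are helpers. Call $C$ *rich* if it has more than $6t$ helpers.

We build a new clustering in four steps. The values $\omega(C)$ always refer to $\mathcal C$.

1. Set aside all rows of types outside $Z$. For each $y\in Z$, pool the rows of $y$ lying in outer clusters in one of these clusters with least $\omega$. Fewer than $4t$ clusters of $\mathcal K$ survive.
2. For every rich cluster, release its light children in $Z$. If the destination of a type was emptied in Step 1, use the surviving outer cluster of that type. In all cases the destination still contains the released type $x$ and has $\omega\le\pi(x)$.
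3. Every surviving non-rich cluster that originally had a type outside $Z$ gets one such type as its *sponsor*. These sponsors are distinct. Then give each rich cluster a sponsor among its helpers, outside $Z$ and different from all other sponsors. This is possible because fewer than $6t$ types are excluded.
4. A surviving cluster without a sponsor has lost no rows. Suppose that a cluster with sponsor $x$ has $c$ rows, where $0<c<k$. If $c+n_x\ge2k$, add $k-c$ rows of $x$. Otherwise add all rows of $x$. Finally, discard empty clusters and put the unused rows into pure clusters.

Every cluster now has at least $k$ rows, and no value $\omega$ has grown. A cluster $C$ completed in Step 4 has fewer than $2k$ rows, so it costs at most twice as much as before. Any other cluster costs at most its old cost plus the cost of the rows moved into it. The pooled rows are paid for by the clusters emptied in Step 1. The released rows cost at most $\varepsilon\cdot{\rm opt}$ by (1). The total is thus at most $(2+\varepsilon)\,{\rm opt}$.

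The new clustering touches at most $6t$ types. It is acyclic, since no type of $Z$ has entered a new cluster and each sponsor lies in at most one mixed cluster. The type set of each mixed cluster is one of the following:

- a pair of types;
- a set $A(C)$ with at most one further type;
- a subset of the at most $6t$ helpers determined by $A(C)$ and $\omega(C)$.

Each $A(C)$ contains at most $4/\varepsilon+1$ frequent types. So we can list $2^{O(t)}t_{\rm in}^{O(1/\varepsilon)}m$ patterns that include all those needed. Lemma 2 with $\tau=6t$ finishes the proof. ∎

For the lower bound we use the hardness of Densest Subgraph due to Chalermsook et al. [5]. Under Gap-ETH, for every $\eta>0$, no $f(\kappa)|G|^{O(1)}$-time algorithm distinguishes graphs $G$ with a $\kappa$-clique from graphs in which any $\kappa$ vertices span at most $\eta\binom\kappa2$ edges. The matrix below is that of Bonizzoni et al. [3] with different numerical parameters.

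**Theorem 5.** *Assume Gap-ETH and fix $\varepsilon>0$. Over unbounded alphabets, ${\rm opt}\le s$ cannot be distinguished from ${\rm opt}>(2-\varepsilon)s$ in $f(s)(nm)^{O(1)}$ time, even if $t_{\rm rare}=1$.*

*Proof.* Choose an integer $\rho\ge2$ with $(2\rho-1)/(\rho+1)>2-\varepsilon$. Put $\eta=1/(3\rho^2)$, $J=\binom\kappa2$, $k=\rho J$ and $L=\rho\kappa$.

For each edge of $G$, create $k+1$ copies of its vertex incidence vector, followed by $L$ copies of a new symbol specific to this edge. Add $k-J$ all-zero rows. Given a $\kappa$-clique, cluster the zero rows with one row per clique edge. This costs $s:=k(L+\kappa)=(1+1/\rho)kL$.

Conversely, suppose that a clustering costs less than $(2-1/\rho)kL=(2k-J)L$. Distinct types differ in all of the last $L$ columns. So there is exactly one mixed cluster, and it consists of all zero rows and fewer than $k$ others. Each edge type therefore retains a pure cluster and contributes at most one row.

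The mixed cluster thus contains at least $J$ different edges. Its cost is below $2kL$, so these edges have fewer than $\rho\kappa$ endpoints. In the sparse case, averaging shows that so few vertices span at most $\eta\binom{\rho\kappa}2\le2\eta\rho^2J<J$ edges. Hence in that case ${\rm opt}\ge(2-1/\rho)kL>(2-\varepsilon)s$. ∎

## 5 Parameter $t_{\rm out}$

As in [4], let $t_{\rm out}$ be a given upper bound on the number of different output rows. The remaining open entry in the table of [4] is $(t_{\rm out},k)$. Liang and Yuan [11] reduced Minimum Bisection to the case $k=n/2$. Adding private columns to an incidence matrix enforces balance for every $k$.

**Proposition 1.** *For every fixed $k\ge1$, k-Anonymity with $t_{\rm out}=2$ is NP-hard on binary matrices.*

*Proof.* Minimum Bisection asks whether a graph can be split into two equal halves with at most $c$ edges between them, and is NP-hard [8]. Let the graph have an even number $n\ge\max\{6,2k\}$ of vertices and a nonempty edge set $E$, with $c\le|E|$.

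Take its incidence matrix, with one row per vertex. For each vertex add $L=n|E|$ columns having a 1 only in its row. Set
$$s=Ln^2/2+(n/2)(|E|+c)\le Ln^2/2+L.$$

With clusters of sizes $a$ and $n-a$, the added columns cost $L(a^2+(n-a)^2)$ if both sizes are at least 2, and at least $L(n-1)^2$ otherwise. Unless $a=n/2$, this is at least $Ln^2/2+2L>s$.

For $a=n/2\ge3$, an edge column is starred in a half exactly if this half contains an endpoint of the edge. A bisection with $c'$ crossing edges therefore costs $Ln^2/2+(n/2)(|E|+c')$, which is at most $s$ exactly if $c'\le c$. ∎

## 6 Conclusion

Theorem 3 and Proposition 1 resolve all open entries in the complexity table of Bredereck et al. [4]. A small alphabet does not make the number of suppressions a tractable parameter unless FPT = W[1]. It does permit a parameterized approximation scheme, which unbounded alphabets do not under Gap-ETH. For a $(2+\varepsilon)$-approximation, only the rare rows need to be homogeneous.

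Three questions remain. The first is whether the logarithmic gap between Theorems 1 and 3, inherited from sparse binary CSP [10], can be closed. The second is whether the exponent $O(s^{1/3})$ can be achieved over unbounded alphabets. The third is whether Theorem 4 has a counterpart for ℓ-Diversity or t-Closeness, with the number of types violating the privacy condition as the parameter.

## References

1. G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.
2. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.
3. P. Bonizzoni, G. Della Vedova, R. Dondi, Y. Pirola. Parameterized complexity of k-anonymity: hardness and tractability. *IWOCA 2010*. See also arXiv:0910.3148.
4. R. Bredereck, A. Nichterlein, R. Niedermeier, G. Philip. The effect of homogeneity on the complexity of k-anonymity. *FCT 2011*.
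5. P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. *FOCS 2017*. arXiv:1708.04218.
6. P. A. Evans, T. Wareham, R. Chaytor. Fixed-parameter tractability of anonymizing data by suppressing entries. *J. Comb. Optim.* 18, 2009.
7. F. V. Fomin, P. A. Golovach, N. Purohit. Parameterized complexity of categorical clustering with size constraints. *WADS 2021*. arXiv:2104.07974.
8. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
9. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
10. Karthik C. S., D. Marx, M. Pilipczuk, U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: a streamlined proof. arXiv:2311.05913.
11. H. Liang, H. Yuan. On the complexity of t-closeness anonymization and related problems. arXiv:1301.1751.
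12. D. Marx. Closest substring problems with small distances. *SIAM J. Comput.* 38, 2008.
13. D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
14. A. Meyerson, R. Williams. On the complexity of optimal k-anonymity. *PODS 2004*.
15. C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
16. H. Park, K. Shim. Approximate algorithms for k-anonymity. *SIGMOD 2007*.
17. L. Sweeney. k-Anonymity: a model for protecting privacy. *Int. J. Uncertain. Fuzziness Knowl.-Based Syst.* 10, 2002.
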